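# Qualitative Markov Chains and the Beliefs They Entail

Claude

*Autonomous unpublished manuscript*

## Abstract

Friedman and Halpern model belief change by conditioning a Markovian plausibility measure. They prove that this measure is *qualitative* (beliefs are closed under conjunction) when its values are totally ordered and combined by maximum, and leave the partially ordered case open. They also give a sufficient condition for a belief to follow from an ordering of the transitions. We sharpen both results, for finite state spaces and for domains whose operations are total and satisfy their axioms. First, we give a necessary and sufficient condition for the measure to be qualitative. For an irreducible chain, it is qualitative exactly when it orders events totally. Second, for chains in which every state has a transition of top plausibility, we determine exactly which beliefs follow from an ordering of the transitions. Integer rankings are complete for this problem, which is coNP-complete for observation sequences. Without the assumption on top transitions, the problem is undecidable.

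## 1 INTRODUCTION

An agent who is surprised by an observation may conclude that she was mistaken, or that the world has changed. Friedman and Halpern [1996], whom we cite as FH, let her weigh the two explanations against each other. She assigns plausibilities to state transitions, multiplies them along runs, and conditions on what she sees.

Consider their version of the parked car story. The owner returns to find the tank empty. Perhaps it leaked, or perhaps someone took the car and brought it back. She regards all of these changes as unusual, but may be unwilling to rank them. Can she leave them incomparable and still have beliefs that are closed under conjunction? And which beliefs is she committed to by the comparisons that she does make?

FH answer both questions in part. Their Theorem 4.1 builds a prior from transition plausibilities in an *algebraic domain*. Their Proposition 4.2 shows that the prior is qualitative if the domain is totally ordered and its sum is maximum, and they ask for natural sufficient conditions in the partially ordered case. Their Theorem 5.6 shows that a proposition is believed if it holds at the end of every undominated history. They prove a converse when these histories are all equivalent.

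We work with finitely many states and with algebraic domains as FH axiomatize them, and prove the following.

- The prior is qualitative if and only if every tie between histories is either unanimous or broken, in a sense defined below (Theorem 3.1). This yields a sufficient condition on the transitions alone. It also turns out that an irreducible qualitative chain orders all events totally (Theorem 3.3).
- Call a chain *normal* if each state has a transition of top plausibility. A belief holds in all normal qualitative chains that respect a given ordering if and only if every history contradicting it is dominated by a *pool* of histories supporting it, however the top transitions are chosen. Equivalently, it holds in all integer rankings that respect the ordering (Theorem 4.2). FH's condition uses pools of size one. For observation sequences, the exact condition is coNP-complete, and takes polynomial time if the number of states is fixed (Theorem 4.4).
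- If chains need not be normal, entailment is undecidable (Theorem 4.5). So no decidable condition can turn FH's Theorem 5.6 into an equivalence in general.

One statement of FH needs correction. Their Theorem 5.5 asserts that some qualitative prior makes only the comparisons between histories that are obtained by matching transitions. The car story is a counterexample (Example 4.1).

Section 2 sets out the framework. Section 3 treats fully specified chains, and Section 4 treats orderings of transitions. Section 5 covers related work, and Section 6 discusses the scope of the results.

## 2 PLAUSIBILITY MEASURES

Fix a finite set $S$ of states. A *run* is an infinite sequence of states starting at a fixed state $s_0$. An *$n$-prefix* $[s_0,\dots,s_n]$ is the set of runs that begin in this way. A *time-$n$ event* is a union of $n$-prefixes, and an *event* is a time-$n$ event for some $n$.

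A *plausibility measure* Pl maps events to a partially ordered set $D$ with least element $\bot$ and greatest element $\top\ne\bot$. It sends the empty set to $\bot$ and the set of all runs to $\top$, and satisfies A1 below. It is *qualitative* if it also satisfies A2.

**A1.** $A\subseteq B$ implies $\mathrm{Pl}(A)\le \mathrm{Pl}(B)$.

**A2.** For pairwise disjoint $A,B,C$, the inequalities $\mathrm{Pl}(A\cup B)>\mathrm{Pl}(C)$ and $\mathrm{Pl}(A\cup C)>\mathrm{Pl}(B)$ imply $\mathrm{Pl}(A)>\mathrm{Pl}(B\cup C)$.

For $A\subseteq S$, let $A^{(n)}$ be the event that the state at time $n$ lies in $A$. Given evidence $E$, the agent *believes* $A$ at time $n$ if $\mathrm{Pl}(E\cap A^{(n)})>\mathrm{Pl}(E\setminus A^{(n)})$. A2 is equivalent to closure of conditional beliefs about events under conjunction (FH, Theorem 3.1).

An *algebraic domain* has two binary operations, defined on all of $D$.

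- The sum $\oplus$ is commutative and monotonic, with $d\oplus\bot=d$ and $d\oplus\top=\top$.
- The product $\otimes$ is commutative and associative, distributes over $\oplus$, and satisfies $d\otimes\bot=\bot$. It is strictly monotonic: $d<d'$ and $e\ne\bot$ imply $d\otimes e<d'\otimes e$.

We also assume $\top\otimes\top=\top$, which is forced by FH's product rule for conditioning.

A *chain* assigns a value $t_{s,s'}\in D$ to each transition, with $\bigoplus_{s'}t_{s,s'}=\top$ for every $s$. Its prior is given by
$$\mathrm{Pl}([s_0,\dots,s_n])=t_{s_0,s_1}\otimes\cdots\otimes t_{s_{n-1},s_n},$$
extended to events by $\oplus$. The chain is qualitative if its prior is. A transition or prefix is *possible* if its value is not $\bot$. A chain is *irreducible* if every state can reach every other by possible transitions. It is *normal* if for each $s$ some $t_{s,s'}$ equals $\top$.

A *$\kappa$-chain* is a chain over $\langle\mathbb N\cup\{\infty\},\min,+\rangle$, where smaller ranks are more plausible. More generally, take any family of totally ordered abelian groups. The nonnegative vectors, with pointwise $\min$ and $+$ and an extra element $\infty$, form an algebraic domain. Every algebraic domain embeds in one of these.

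**Lemma 2.1:** *In an algebraic domain, $\oplus$ is the least upper bound and $\top$ is the unit of $\otimes$. There is a nonempty family of totally ordered abelian groups $G_p$, with maps $\kappa_p:D\to G_p^{\ge0}\cup\{\infty\}$ that are infinite exactly at $\bot$, such that*
$$\kappa_p(d\otimes e)=\kappa_p(d)+\kappa_p(e),\qquad \kappa_p(d\oplus e)=\min(\kappa_p(d),\kappa_p(e)),$$
*and $d\le e$ if and only if $\kappa_p(d)\ge\kappa_p(e)$ for all $p$.*

**Proof:** We have $d\le d\oplus d$ and $(d\oplus d)\otimes\top=d\otimes(\top\oplus\top)=d\otimes\top$. Strict monotonicity gives $d\oplus d=d$. Together with monotonicity, this makes $\oplus$ the least upper bound.

If $d\otimes e\le d'\otimes e$ and $e\ne\bot$, then $(d\oplus d')\otimes e=d'\otimes e$. Hence $d\oplus d'=d'$, that is, $d\le d'$. Common factors other than $\bot$ can therefore be cancelled. In particular, $d\otimes\top\otimes\top=d\otimes\top$ gives $d\otimes\top=d$.

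By strict monotonicity, $D\setminus\{\bot\}$ is closed under $\otimes$, so it embeds in its group of fractions. Order this group by putting $a/b\le a'/b'$ if $a\otimes b'\le a'\otimes b$. Any three fractions have a common denominator, so $(a\oplus b)/c$ is the least upper bound of $a/c$ and $b/c$. The group is thus lattice-ordered. Every abelian lattice-ordered group embeds, as a group and a lattice, in a product of totally ordered abelian groups [Birkhoff 1967, Chapter XIII]. Let the $\kappa_p$ be the negated coordinates of this embedding. ∎

We call any family with these properties a *representation*, and write $\kappa_p(A)$ for $\kappa_p(\mathrm{Pl}(A))$.

The next lemma uses no algebraic structure. Part (a) is the known union property [Halpern 1997, Lemma 2.4].

**Lemma 2.2:** *Let* Pl *be qualitative, and let $U,V,X$ be pairwise disjoint events.*

*(a) If $\mathrm{Pl}(X)$ exceeds both $\mathrm{Pl}(U)$ and $\mathrm{Pl}(V)$, then it exceeds $\mathrm{Pl}(U\cup V)$.*

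*(b) If $\mathrm{Pl}(U)=\mathrm{Pl}(V)$, then $\mathrm{Pl}(X)$ is comparable with this value.*

**Proof:** In (a), the premises of A2 follow from A1. For (b), suppose that $\mathrm{Pl}(X)\not\le\mathrm{Pl}(U)$. By A1, both $\mathrm{Pl}(X\cup U)$ and $\mathrm{Pl}(X\cup V)$ strictly exceed the common value of $U$ and $V$. Then A2 gives $\mathrm{Pl}(X)>\mathrm{Pl}(U\cup V)\ge\mathrm{Pl}(U)$. ∎

## 3 QUALITATIVE MARKOVIAN PRIORS

Fix a chain and a representation of its domain. We can think of the $\kappa_p$ as judges, each of whom ranks all histories. Whether the prior is qualitative depends on what happens when a judge is indifferent.

A *tie* consists of an index $p$ and two distinct possible $n$-prefixes $u,v$ with $\kappa_p(u)=\kappa_p(v)$. Its *losers* are the possible $n$-prefixes $w$ with $\kappa_p(w)>\kappa_p(u)$. The tie is

- *unanimous* if $\mathrm{Pl}(u)=\mathrm{Pl}(v)$ and every loser $w$ has $\mathrm{Pl}(w)\le\mathrm{Pl}(u)$;
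- *broken* if, for some $q$, one of $u,v$ has strictly smaller $\kappa_q$-rank than the other and than every loser.

**Theorem 3.1:** *For a chain over any algebraic domain, the following are equivalent.*

*(a) The chain is qualitative.*

*(b) For pairwise disjoint events $U,V,X$, if $\mathrm{Pl}(X\cup U)=\mathrm{Pl}(X\cup V)>\mathrm{Pl}(X)$, then $\mathrm{Pl}(U)=\mathrm{Pl}(V)=\mathrm{Pl}(X\cup U)$.*

*(c) Every tie is unanimous or broken.*

**Proof:** (a) ⇒ (b). Let $\tau=\mathrm{Pl}(X\cup U)$. If both $\mathrm{Pl}(U)$ and $\mathrm{Pl}(V)$ are below $\tau$, then A2 gives $\mathrm{Pl}(X)>\mathrm{Pl}(U\cup V)$. Hence $\tau=\mathrm{Pl}(X)\oplus\mathrm{Pl}(U)=\mathrm{Pl}(X)$, a contradiction. So we may assume $\mathrm{Pl}(U)=\tau$. If $\mathrm{Pl}(V)<\tau$, Lemma 2.2(a) gives $\mathrm{Pl}(U)>\mathrm{Pl}(X\cup V)=\tau$, again a contradiction.

(b) ⇒ (c). Take a tie $(p,u,v)$ that is not broken, and let $X$ be the union of its losers. For each $q$, either $\kappa_q(u)=\kappa_q(v)$ or $\kappa_q(X)$ is at most both. Thus $\mathrm{Pl}(X\cup u)=\mathrm{Pl}(X\cup v)$. This value exceeds $\mathrm{Pl}(X)$, as $\kappa_p$ shows. By (b), the tie is unanimous.

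(c) ⇒ (a). We first prove (b) when $U,V$ are possible $n$-prefixes $u,v$ and $X$ is a time-$n$ event. Under its hypothesis, some $p$ has $\kappa_p(X\cup u)=\kappa_p(X\cup v)<\kappa_p(X)$. So $(p,u,v)$ is a tie, and all possible $n$-prefixes in $X$ are losers. If $q$ broke this tie, we would have $\kappa_q(X\cup u)\ne\kappa_q(X\cup v)$. The tie is therefore unanimous, which gives the conclusion of (b).

Now let $A,B,C$ satisfy the premises of A2. View them as sets of possible $n$-prefixes, for a common $n$. Put $\tau=\mathrm{Pl}(A\cup B\cup C)$, and call a subset of $A\cup B\cup C$ *full* if its plausibility is $\tau$. The premises say that $A\cup B$ and $A\cup C$ are full, while $B$ and $C$ are not.

Let $M$ be a minimal full set, and suppose that it contains some $u\in B$. Add the elements of $A\cup C$ to $M\setminus\{u\}$ one at a time. At some step, adding an element $v$ turns a set $X$ that is not full into a full set. The set $X\cup\{u\}$ contains $M$, so it is also full. The case of (b) just proved gives $\mathrm{Pl}(u)=\tau$, although $B$ is not full.

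Thus every minimal full set avoids $B$, and by symmetry it avoids $C$. Such a set is nonempty, since $\tau>\bot$. Hence $A$ is full and $B\cup C$ is not, as A2 requires. ∎

In particular, a chain without ties is qualitative. This gives a sufficient condition of the kind FH asked for.

**Corollary 3.2:** *A chain is qualitative if it has the following three properties.*

1. *Each state has exactly one transition of value $\top$.*
2. *For each $p$, the $\kappa_p$-ranks of the other possible transitions are linearly independent over $\mathbb Z$.*
3. *In the graph of possible transitions, no state lies on two simple cycles, and each cycle that can be left contains a transition of value below $\top$.*

**Proof:** By property 2, tied prefixes $u,v$ would use each transition below $\top$ equally often. Let $s$ be the state where they first diverge. By property 1, we may assume that $u$ takes a transition $e$ below $\top$ there. Then $v$ must take $e$ later, so it returns to $s$. By property 3, the strongly connected component of $s$ is a single cycle. The prefix $v$ goes around this cycle, while $u$ leaves it for good. The cycle contains a transition below $\top$, which $v$ therefore uses more often than $u$. So there are no ties. ∎

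The transitions below $\top$ can be partially ordered in any way here. It suffices to use one real coordinate for each linear extension, with rationally independent positive ranks. The restriction on cycles, however, reflects a real obstacle: traversing two cycles in either order produces a tie.

**Theorem 3.3:** *(a) An irreducible chain is qualitative if and only if the plausibilities of its events are totally ordered. In that case it is normal.*

*(b) All chains over $D$ are qualitative if and only if $D$ is totally ordered.*

**Proof:** If the plausibilities of events are totally ordered, then $\oplus$ acts on them as maximum, and Theorem 3.1(b) holds. This proves both "if" statements.

Suppose the chain is irreducible and qualitative. If each state has only one possible transition, the only values are $\bot$ and $\top$. Otherwise there are two different possible paths $c,c'$ from $s_0$ back to $s_0$ that visit $s_0$ only at their ends. Neither is an initial segment of the other. So the concatenations $cc'$ and $c'c$ are disjoint prefixes, and they have equal plausibility.

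Let $u,v$ be possible prefixes. If they are nested, their values are comparable by A1. If they are disjoint, apply Lemma 2.2(b) to $U=cc'u$, $V=c'cu$ and $X=cc'v$. Cancelling $\mathrm{Pl}(cc')$ shows again that $\mathrm{Pl}(u)$ and $\mathrm{Pl}(v)$ are comparable. Events are finite unions of prefixes, so their values are totally ordered too.

For normality, let $u$ be a possible prefix ending at $s$. Then $\mathrm{Pl}(u)$ is the maximum of the values $\mathrm{Pl}(u)\otimes t_{s,s'}$. By cancellation, some $t_{s,s'}$ is $\top$.

Finally, suppose $d,e\in D$ are incomparable. Take states $s_0,s_1,s_2$, with $t_{s,s_0}=\top$, $t_{s,s_1}=d$ and $t_{s,s_2}=e$ for every $s$. This chain is irreducible, and by (a) it is not qualitative. ∎

For arbitrary chains, no polynomial-time test can replace Theorem 3.1 unless P = NP.

**Proposition 3.4:** *It is coNP-hard to decide whether a chain over $\mathbb N^2\cup\{\infty\}$, with ranks written in binary, is qualitative.*

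**Proof:** Given positive integers $c_1,\dots,c_m$, it is NP-complete to decide whether two different sets of indices have the same sum [Woeginger and Yu 1992]. Build a chain that makes $m$ successive choices. The $i$th is between two two-step paths that rejoin. Their first steps have ranks $(0,0)$ and $(3c_i,3c_i)$, and their second steps have rank $(0,0)$. The chain then moves to one of three absorbing states, with ranks $(0,0)$, $(1,2)$ and $(2,1)$.

If all subset sums differ, either coordinate of the rank of a possible $n$-prefix determines its choices. So there are no ties. If two sums agree, then for some $z$ there are two disjoint prefixes of rank $(z+1,z+2)$ and a third of rank $(z+2,z+1)$. By Lemma 2.2(b), the chain is not qualitative. ∎

## 4 PARTIALLY SPECIFIED TRANSITIONS

A *constraint set* $\mathcal C$ consists of a set $T$ of transitions, including at least one out of each state, and a preorder $\sqsubseteq$ on $T$ with strict part $\sqsubset$. A chain is *consistent* with $\mathcal C$ if its possible transitions are those in $T$, $e\sqsubseteq f$ implies $t_e\le t_f$, and $e\sqsubset f$ implies $t_e<t_f$. This is the reading of constraints that FH's Theorem 5.3 requires.

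For multisets $x,y$ of transitions, write $x\preceq y$ if some bijection sends each $e$ in $x$ to an $f$ in $y$ with $e\sqsubseteq f$. Write $x\prec y$ if, in addition, at least one matched pair is strict. We apply these relations to a prefix through its multiset of transitions.

**Example 4.1:** Let the car be parked and full ($F$, the initial state), gone ($G$), or parked and dry ($R$). The three self-loops are equivalent. Strictly below them are three incomparable transitions, $F\to R$, $F\to G$ and $G\to R$. No other transition is possible.

The leak histories $[F,F,R]$ and $[F,R,R]$ are equivalent under $\preceq$, and $[F,G,R]$ is incomparable with them. By Lemma 2.2(b), no qualitative measure reproduces this pattern. So FH's Theorem 5.5, which asserts that $\preceq$ can be reproduced exactly, fails for these constraints. This argument uses only A1 and A2. ∎

We must therefore reason about all consistent chains together. Fix $A\subseteq S$ and a time-$n$ event $E$ containing a possible $n$-prefix. Let $Y$ be the set of possible $n$-prefixes in $E$ that end in $A$, and let $N$ be the set of those that do not. The agent believes $A$ exactly when $\mathrm{Pl}(Y)>\mathrm{Pl}(N)$. We say that $\mathcal C$ *entails* this belief if it holds in every qualitative chain consistent with $\mathcal C$, over every algebraic domain.

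An *anchor* is a set $Z$ of $\sqsubseteq$-maximal transitions that is closed under equivalence and contains a transition out of each state. It is a candidate for the set of transitions of value $\top$. Put $e\sqsubseteq_Z f$ if $e\sqsubseteq f$ or $f\in Z$. This is a preorder, and it preserves all strict comparisons of $\sqsubseteq$. Define $\prec_Z$ from it as above. Sums of multisets are written with $+$.

**Theorem 4.2:** *The following are equivalent.*

*(a) $A$ is believed given $E$ in every normal qualitative chain consistent with $\mathcal C$.*

*(b) $A$ is believed given $E$ in every $\kappa$-chain consistent with $\mathcal C$.*

*(c) For every anchor $Z$ and every $b\in N$, there are $m\ge1$ and $a_1,\dots,a_m\in Y$, not necessarily distinct, such that*
$$m\,b\ \prec_Z\ a_1+\cdots+a_m .$$

*If the graph $(S,T)$ is strongly connected, or if each state has a $\sqsubseteq$-greatest outgoing transition, these conditions are also equivalent to entailment.*

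**Proof:** (a) ⇒ (b). Every $\kappa$-chain is normal and qualitative.

(b) ⇒ (c). Fix $Z$ and $b$. Introduce an unknown $r_e$ for each $e\in T$, and let $r(a)$ be the sum of the unknowns along $a$. Consider the system
$$r_e\ge r_f\ \ (e\sqsubseteq_Z f),\qquad r_e>r_f\ \ (e\sqsubset_Z f),\qquad r(a)\ge r(b)\ \ (a\in Y).\tag{1}$$
Suppose it has a rational solution. All the prefixes have length $n$, so we can subtract a constant to make $r$ vanish on $Z$, and then clear denominators. The result is a consistent $\kappa$-chain with $\kappa(Y)\ge\kappa(N)$, contrary to (b).

Motzkin's transposition theorem [Schrijver 1986, Section 7.8] states that if a finite homogeneous rational system of weak and strict inequalities has no rational solution, then some nonnegative integer combination of them, using at least one strict inequality, cancels identically. Hence there are $\lambda_a,\mu_{ef}\in\mathbb N$ such that, with $m=\sum_a\lambda_a$,
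$$m\,b-\sum_{a\in Y}\lambda_a\,a=\sum_{e\sqsubseteq_Z f}\mu_{ef}\,(e-f)\quad\text{in }\mathbb Z^T,$$
and $\mu_{ef}>0$ for some strict pair.

Form a multigraph on $T$ with $\mu_{ef}$ arcs from $e$ to $f$. The left side records out-degree minus in-degree. So the arcs decompose into directed cycles and directed paths, where the paths lead from the surplus elements of $mb$ to the surplus elements of $\sum_a\lambda_a a$. A cycle cannot contain a strict arc. Some path therefore does, and in particular $m\ge1$. Match the two ends of each path, and match the remaining elements with themselves. This proves (c).

(c) ⇒ (a). Take a normal qualitative chain consistent with $\mathcal C$. Then $Z=\{e:t_e=\top\}$ is an anchor, and the chain is consistent with $\sqsubseteq_Z$. For $b\in N$, condition (c) and strict monotonicity give
$$\mathrm{Pl}(b)^m<\mathrm{Pl}(a_1)\otimes\cdots\otimes\mathrm{Pl}(a_m)\le\mathrm{Pl}(Y)^m .$$
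Thus $m\kappa_p(b)\ge m\kappa_p(Y)$ for every $p$. Since $G_p$ is totally ordered, $\kappa_p(b)\ge\kappa_p(Y)$. So $\mathrm{Pl}(b)\le\mathrm{Pl}(Y)$, and the display excludes equality. Repeated use of Lemma 2.2(a) gives $\mathrm{Pl}(N)<\mathrm{Pl}(Y)$. If $N$ is empty, this inequality holds because $Y$ is nonempty.

Under either of the final assumptions, every consistent qualitative chain is normal. In the first case this is Theorem 3.3(a). In the second, the value of the greatest outgoing transition is the sum of all outgoing values, which is $\top$. ∎

The hypothesis of FH's Theorem 5.6 says that each $b\in N$ satisfies $b\prec a$ for a single $a\in Y$. Larger pools yield more beliefs, and no fixed pool size is enough.

**Example 4.3:** Let $k\ge2$, and take states $s_0,\dots,s_{k+1}$ with all transitions possible. Think of $s_0$ as a day without a fault, and of the other states as kinds of fault. Transitions with the same target are equivalent, those into $s_0$ are strictly above the rest, and there are no other comparisons. Let $E$ be the union of the $(k+1)$-prefixes
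$$b=[s_0,s_1,\dots,s_{k+1}],\qquad a_i=[s_0,s_i,\dots,s_i,s_0]\quad(1\le i\le k).$$
No $a_i$ dominates $b$, so FH's condition does not yield a belief in $\{s_0\}$. However, $kb\prec a_1+\cdots+a_k$, so this belief is entailed. In any pool that dominates $b$, the copies of the transition into $s_{k+1}$ use up all transitions into $s_0$. The pool must therefore contain every $a_i$. ∎

For computational questions, we take the evidence to be a list of observations $O_1,\dots,O_n\subseteq S$, so that $E=O_1^{(1)}\cap\cdots\cap O_n^{(n)}$.

**Theorem 4.4:** *Given $\mathcal C$, the observations and $A$, deciding conditions (a)–(c) of Theorem 4.2 is coNP-complete. It remains so when $\sqsubseteq$ is total. For a fixed number of states, it takes polynomial time.*

**Proof:** By the preceding proof, the conditions fail exactly when (1) is feasible for some $Z$ and $b$. Consider the layered graph of pairs $(i,s)$ reachable from $(0,s_0)$ in agreement with the observations. Replace the inequalities $r(a)\ge r(b)$ by
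$$\pi_{0,s_0}=0,\qquad \pi_{i+1,s'}\le\pi_{i,s}+r_{(s,s')}\ \text{ on each arc},\qquad \pi_{n,s}\ge r(b)\ \text{ for reachable }s\in A.$$
These imply the original inequalities. Conversely, if the original ones hold, shortest distances satisfy these. By homogeneity, each strict inequality can be given a margin of 1. We obtain a linear program of polynomial size, so guessing $Z$ and $b$ puts the problem in coNP.

For fixed $|S|$ there are boundedly many anchors. Also, only the multiset of $b$ matters. There are at most $(n+1)^{|S|^2}$ such multisets, and they can be listed layer by layer. This gives polynomial time.

For hardness, take a CNF formula in $k$ variables, with no clause containing complementary literals. We use labels $y_0\sqsupset y_1\sqsupset\cdots\sqsupset y_{2k+1}$, and order transitions by their labels. Every state, including a sink, has a $y_0$ transition to the sink. In a consistent $\kappa$-chain, $y_0$ has rank 0 and the gaps $\delta_j=\kappa(y_j)-\kappa(y_{j-1})$ are arbitrary positive integers.

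Variable $i$ has three words: *neutral* $y_{2i-1}y_{2i}$, *true* $y_{2i}y_{2i}$, and *false* $y_{2i-1}y_{2i+1}$. The last two exceed the first in rank by $\delta_{2i}$ and $\delta_{2i+1}$ respectively. Attach the following parts to $s_0$, using new states for each.

- One part chooses the true or false word for each variable in turn, and ends with $y_1$.
- For each clause, one path spells the falsifying word for each variable in the clause and the neutral word for each other variable. It ends with $y_0$.

The only informative observation is that, at time $2k+1$, the chain is at the end of one of these parts. Let $A$ consist of the ends of the clause paths.

If an assignment falsifies a clause, its path has strictly greater rank than the path of that clause. So $A$ is always believed if the formula is unsatisfiable. Given a satisfying assignment, set $\delta_1$ and the $k$ gaps it uses to 1, and all other gaps to $k+1$. Its path exceeds the neutral total by $k+1$. Every clause path exceeds that total by at least $k+1$, so $A$ is not believed. ∎

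### 4.1 Chains That Are Not Normal

A qualitative chain need not be normal. For example, let $s_0$ lead to two absorbing states, with ranks $(0,1)$ and $(1,0)$. This chain has no ties. Allowing such states changes the entailment problem completely.

The next theorem concerns constraint sets that have an anchor. These are *safe* in FH's sense: no transition lies strictly above all the transitions out of some state.

**Theorem 4.5:** *Given a constraint set with an anchor, a list of observations and a proposition $A$, it is undecidable whether belief in $A$ is entailed. The problem is complete for the recursively enumerable sets.*

The idea is that breaking a tie of one judge requires a second judge. We arrange that if the first encodes a configuration of a machine, then the second encodes the next configuration.

**Proof:** The axioms for a domain and for a chain consistent with $\mathcal C$ are first-order sentences, with constants for the transition values. The plausibility of each event is a term. So the instances of A2 form a computable set of sentences, and the belief is one further sentence. By the completeness theorem, entailment is recursively enumerable.

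For hardness, we use the fact that halting of two-counter machines, started with empty counters, is complete for the recursively enumerable sets [Minsky 1967].

*Encoding the machine.* Number the instructions $1,\dots,L-1$. Instruction 1 is initial and instruction $H$ halts. Encode instruction $\ell$ with counters $i,j$ by $L2^i3^j+\ell$. The machine is then described by finitely many rules $x(k)\to x'(k)$, where $k$ ranges over $\mathbb N$ and $x,x'$ are affine functions with coefficients in $\mathbb N$. For the counter with prime $\beta\in\{2,3\}$, an increment gives
$$Lk+\ell\to\beta Lk+\ell',$$
and a test with decrement gives
$$\beta Lk+\ell\to Lk+\ell',\qquad L(\beta k+\rho)+\ell\to L(\beta k+\rho)+\ell''\quad(0<\rho<\beta).$$
Here $\ell',\ell''$ are the successor instructions.

Let $Q$ be the set of natural numbers from which no number congruent to $H$ modulo $L$ is reachable in zero or more steps. It is closed under the rules. It contains every multiple of $L$, so it contains 0 and is unbounded. It contains $x_0=L+1$ exactly when the machine does not halt.

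*The constraints.* Each transition is labelled by one of four *letters* $g_1,h_1,g_2,h_2$, by a *marker*, or by a *blank*. Transitions with the same label are equivalent. Those labelled $h_2$ are strictly below the blank ones. There are no other comparisons.

For each choice of one letter from $\{g_1,h_1\}$ and one from $\{g_2,h_2\}$, a new marker leads from $s_0$ to a new *fork* state. The fork has exactly two transitions, which carry the chosen letters and lead to new states. There is also a sink, which cannot be left. Every state other than a fork has a blank transition to the sink. The transitions not labelled $h_2$ will form an anchor.

The rest of the graph consists of *tests*. A test is specified by expressions $F_j(k)=kU_j+V_j$, for $1\le j\le J$, where $U_j$ and $V_j$ are integer combinations of the letters. Add one common combination to all the $U_j$, and another to all the $V_j$, to make the coefficients nonnegative. Spell the results as words $\hat U_j$ and $\hat V_j$, padding the $\hat V_j$ with blanks to a common length. Take new markers $\omega,\alpha_1,\dots,\alpha_J$. Branch $j$ of the test is built from new states, and has three parts:

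- a transition labelled $\alpha_j$ from $s_0$ to a hub;
- a cycle at the hub that spells $\omega\hat U_j$;
- an exit path from the hub to a state $z_j$ that spells $\hat V_j\alpha_{j+1}\cdots\alpha_{j+J-1}$, with indices modulo $J$.

Let $w_j(k)$ be the prefix that enters branch $j$, goes around the cycle $k$ times, and exits to $z_j$. For fixed $k$, these prefixes are pairwise disjoint and use the same markers. So, at any index $p$, the rank of $w_j(k)$ is $F_j(k)$ plus a term independent of $j$. Here and below, a letter evaluated at $p$ stands for its $\kappa_p$-rank.

For each rule $x\to x'$ and each $(i,i')\in\{(1,2),(2,1)\}$, include the following test, with $\varepsilon=1$:
$$\begin{aligned}F_1&=0, & F_3&=(g_i-xh_i)+(g_{i'}-x'h_{i'}),\\ F_2&=h_{i'}, & F_4&=((x+1)h_i-g_i)+((x'+\varepsilon)h_{i'}-g_{i'}).\end{aligned}\tag{2}$$
For each $(i,i')$, also include a *halting test* of the form (2), with $x=Lk+H$, $x'=1$ and $\varepsilon=0$. Finally, include a *query test* with three branches:
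$$F_1=0,\qquad F_2=g_1-x_0h_1-h_2,\qquad F_3=(x_0+1)h_1-g_1-2h_2.$$
The only informative observation is that the chain is in one of the states $z_1,z_2,z_3$ of the query test, at the earliest time when this is possible. It leaves just the prefixes $w_j(0)$ of that test. Let $A=\{z_2,z_3\}$.

*What the query means.* Take any consistent chain and a representation. The sink forces the blank to have value $\top$. The forks force, at each $p$, either $g_1=h_1=0$ or $g_2=h_2=0$. Say that $p$ *encodes* $(i,x)$ if
$$xh_i<g_i<(x+1)h_i\quad\text{at }p.$$
In that case $h_i>0$, so the other pair of letters vanishes at $p$.

The proposition $A$ is believed exactly when, in the query test, $\min(F_2,F_3)\le0$ at all indices, with strict inequality at some index. At an index with $h_2>0$ we have $F_2=-h_2<0$, and the constraints ensure that such an index exists. At an index with $h_2=0$, the minimum is positive exactly when the index encodes $(1,x_0)$. Thus *$A$ is believed if and only if no index encodes $(1,x_0)$.*

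*If the machine halts, the belief is entailed.* Suppose that the chain is qualitative and some index encodes $(1,x_0)$. Then neither $h_1$ nor $h_2$ has value $\top$.

Consider a test (2), a value of $k$, and an index $p$ that encodes $(i,x(k))$. Put $U=w_1(k)$, $V=w_2(k)$ and $X=w_3(k)\cup w_4(k)$. At $p$ we have $F_3,F_4>0$, so $\mathrm{Pl}(X\cup U)>\mathrm{Pl}(X)$. Also $\mathrm{Pl}(U)\ne\mathrm{Pl}(V)$, because $h_{i'}$ does not have value $\top$. Theorem 3.1(b) gives $\mathrm{Pl}(X\cup U)\ne\mathrm{Pl}(X\cup V)$. Hence, at some index $q$,
$$\min(0,F_3,F_4)\ne\min(h_{i'},F_3,F_4).$$
This requires $h_{i'}$, $F_3$ and $F_4$ to be positive at $q$. Then $g_i=h_i=0$ there, and so
$$x'h_{i'}<g_{i'}<(x'+\varepsilon)h_{i'}\quad\text{at }q.$$
For a rule, this says that $q$ encodes $(i',x'(k))$. For a halting test, it is impossible. By induction, every configuration that the machine reaches is encoded by some index. So the machine does not halt.

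*If the machine does not halt, the belief is not entailed.* Use the indices $\{1,2\}\times Q$. Let each $G_p$ be $\mathbb Z^M\times\mathbb Z$, ordered lexicographically, where $M$ is the number of markers. At every index, the $j$th marker has the $j$th unit vector of $\mathbb Z^M$ as its rank. Letters use only the last coordinate. At $(i,m)$, put $h_i=3$ and $g_i=3m+1$, and give the other letters and the blank rank 0.

This defines a consistent chain. Since $x_0\in Q$, some index encodes $(1,x_0)$, and $A$ is not believed. It remains to verify Theorem 3.1(c).

Define the *level* of a prefix to be its multiset of markers. All indices order prefixes of different levels strictly and in the same way. So tied prefixes have the same level, and a loser from another level loses at every index. We may therefore examine each level separately, among possible prefixes of a fixed length.

The empty level has one prefix. A fork level has at most two. These never tie, since at each index exactly one of the two letters has rank 0.

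Next consider a level containing some, but not all, of the markers $\alpha_j$ of a test. These markers form a proper cyclic interval, which determines the branch $j$. The number of occurrences of $\omega$ determines $k$. Apart from steps into the sink, every prefix of this level is an initial segment of $w_j(k)$. Their plausibilities are thus totally ordered, and the losers of a tie are less plausible than both tied prefixes. If the tied prefixes have equal plausibility, the tie is unanimous. Otherwise, any index that distinguishes them breaks it.

Each remaining level consists of some of the prefixes $w_j(k)$ of one test, for one $k$, continued into the sink. In the query test, the values $F_j$ have residues $0,1,2$ modulo 3 at $(1,m)$, and equal $0,-3,-6$ at $(2,m)$. There are no ties. In a test (2), the values are as follows.

| Index | $F_1$ | $F_2$ | $F_3$ | $F_4$ |
|---|---|---|---|---|
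| $(i,m)$ | $0$ | $0$ | $3(m-x)+1$ | $3(x-m)+2$ |
| $(i',m')$ | $0$ | $3$ | $3(m'-x')+1$ | $3(x'+\varepsilon-m')-1$ |

The only ties are between branches 1 and 2, at an index $(i,m)$. To break one, we need an $m'\in Q$ for which the losers have positive entries in the second row.

- If $m>x$, only branch 3 can be a loser. Take any $m'\in Q$ with $m'\ge x'$.
- If $m<x$, only branch 4 can be a loser. Take $m'=0$, noting that $x'+\varepsilon\ge1$.
- If $m=x$, then $x\in Q$. So this is not a halting test, and $x'\in Q$. Taking $m'=x'$ gives $F_3=1$ and $F_4=2$.

Every tie is unanimous or broken, so the chain is qualitative. ∎

## 5 RELATED WORK

The framework, the matching order on histories and the questions studied here come from FH. The parked car story goes back to Kautz [1986].

Halpern [1997] shows that the obvious strict order on sets induced by a partial preorder on worlds need not be qualitative, and studies an alternative that is. That is the closest precedent for Lemma 2.2(b). Dubois, Fargier, and Prade [2004] derive deductively closed conditional beliefs from families of possibility rankings, and Weydert [1994] considers ranks in ordered groups. Theorem 3.1 answers a different question: the family of rankings is supplied by the domain, and we determine when its pointwise order satisfies A2.

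Condition (b) of that theorem is a variant, allowing ties, of the anti-exchange axiom for convex geometries. Our argument with minimal full sets adapts the standard proof that anti-exchange gives unique minimal generating sets [Edelman and Jamison 1985]. Koshevoy [1999] connects that axiom to choice functions.

Pooling by linear duality is the technique behind the cancellation conditions of comparative probability [Scott 1964]. Pachter and Sturmfels [2004] use Newton polytopes to describe the histories that are most likely for some numerical parameters of a hidden Markov model. The equivalence of (b) and (c) in Theorem 4.2 is an order-constrained form of that geometry. What the theorem adds is that numerical rankings also settle the question for all normal qualitative chains over partially ordered domains. Comparisons of individual products or paths with symbolic or ordinal weights are studied by Ben Amor et al. [2018] and Schäfer et al. [2020].

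## 6 DISCUSSION

Partial orders can enter this framework in two places: in the values of a single prior, or in the constraints on a class of priors. For irreducible systems, Theorem 3.3 shows that a single qualitative prior cannot leave any events incomparable. An agent who wishes to withhold comparisons must use a class of priors, and Theorem 4.2 then tells her exactly what to believe. For other systems, the same analysis applies if she assumes that each state has a fully plausible successor. Theorem 4.5 shows that this assumption cannot simply be dropped.

Apart from Lemma 2.2 and Example 4.1, our results use the domain axioms with both operations total. FH also mention probabilities and vectors of probabilities as examples, although addition is only a partial operation on $[0,1]$. Halpern [2001] gives axioms that accommodate partial operations. We have not determined the corresponding criteria in that setting.
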